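# AN EXACT TAIL CONDITION FOR ROOT-n DENSITY ESTIMATION IN WEIGHTED L₁-SPACES FOR INVERTIBLE LINEAR PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schick and Wefelmeyer (2008) proved a functional central limit theorem, in the $L_1$-space with weight $(1+|x|)^r$, for a convolution estimator of the stationary density of a nondegenerate invertible linear process. They require innovation moments of order four and of some order greater than $2r+3$. We show that finite variance and
$$\sum_{j\in\mathbb Z}(1+|j|)^rP(|\varepsilon_0-j|\le 1/2)^{1/2}<\infty$$
suffice. The innovation density is assumed to have finite weighted variation, and the conditions on coefficients, lag order and bandwidth are close to theirs. If the series diverges, no estimator is root-n consistent throughout a neighborhood of the innovation density, even with known coefficients. For sufficiently fast decaying coefficients, the results extend to innovations with infinite variance and a finite moment of order $\alpha>1$, $\alpha\ge r+1$.

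*AMS 2020 subject classification.* Primary: 62G07, 62G20, 62M10.

*Key words and phrases.* Convolution estimator, heavy tails, infinite variance, functional limit theorem, least squares estimator, lower bound.

## 1. Introduction.

A density with a convolution structure can often be estimated at the rate $n^{-1/2}$. For independent observations see Frees (1994) and Giné and Mason (2007). For moving averages of finite order see Saavedra and Cao (1999) and Schick and Wefelmeyer (2004). Invertible linear processes with infinitely many unknown coefficients are treated in the supremum norm by Schick and Wefelmeyer (2007), and in weighted $L_1$-norms by Schick and Wefelmeyer (2008). We refer to the latter paper as SW.

Schick and Wefelmeyer (2009) reduce the asymptotic variance by weighting, and Schick and Wefelmeyer (2023) obtain efficiency in $L_1$ for first-order autoregression. Truquet (2016) studies parametric location-scale models. For ARMA processes he needs three moments and obtains uniform convergence on compact intervals.

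For the weight $V(x)=V_r(x)=(1+|x|)^r$, the stochastic expansion of SW requires an innovation moment of order greater than $2r+3$. Their limit theorem for least squares residuals also requires a fourth moment. We determine the exact tail condition. We know of no earlier result in these norms for this model that does so, or that allows infinite variance.

Fix $r\ge0$. Let $L_V$ be the space of functions $a$ for which $\|a\|_V=\int V|a|$ is finite. For a signed measure put $\|\mu\|_V=\int V\,d|\mu|$. A function $a$ has *finite $V$-variation* if its distributional derivative $da$ is a measure with $\|da\|_V<\infty$. We observe $X_1,\dots,X_n$ from
$$X_t=\varepsilon_t+Y_t,\qquad Y_t=\sum_{s=1}^\infty\varphi_s\varepsilon_{t-s},\qquad t\in\mathbb Z,$$
where the $\varepsilon_t$ are i.i.d. with density $f$. Put $\varphi_0=1$ and $\varphi_s=0$ for $s<0$. Our assumptions on the process involve an integer $m\ge1$ and an exponent $\alpha\in(1,2]$.

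**(C)** *At least $m$ of the coefficients $\varphi_1,\varphi_2,\dots$ differ from zero.*

**(I)** *The function $\phi(z)=\sum_{s\ge0}\varphi_sz^s$ has no zero with $|z|\le1$.*

**(S)** *$\sum_s s^\beta|\varphi_s|<\infty$ for some $\beta>(3-\alpha)/(\alpha-1)$.*

**(F)** *The density $f$ is centered, has a finite moment of order $\alpha$, and has finite $V$-norm and finite $V$-variation.*

For $\alpha=2$, condition (S) is condition (S+) of SW. Let $I_j=[j-1/2,j+1/2)$ and $\pi_j=P(\varepsilon_0\in I_j)$. The tail condition is

**(T)** *$\sum_{j\in\mathbb Z}V(j)\pi_j^{1/2}<\infty$.*

Any moment of order greater than $2r+1$ implies (T). In particular, finite variance implies (T) if $r<1/2$. For $r=0$ the series is familiar from empirical process theory for independent data; see Giné and Zinn (1986).

Let $g$ and $h=f*g$ be the densities of $Y_0$ and $X_0$. Write
$$1/\phi(z)=\sum_{s\ge0}\rho_sz^s=1-\sum_{s\ge1}\varrho_sz^s .$$
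Choose a lag order $p=p_n\ge1$, a bandwidth $b=b_n$, a kernel $k$, and estimators $\hat\varrho_1,\dots,\hat\varrho_p$. Put $k_b(x)=k(x/b)/b$ and $\mathbb MZ_t=(n-p)^{-1}\sum_{t=p+1}^nZ_t$. The estimator of SW is $\hat h=\hat f*\hat g$, where
$$\hat Y_t=\sum_{i=1}^p\hat\varrho_iX_{t-i},\quad \hat\varepsilon_t=X_t-\hat Y_t,\quad \hat f=\mathbb Mk_b(\cdot-\hat\varepsilon_t),\quad \hat g=\mathbb Mk_b(\cdot-\hat Y_t).$$

For an array of random variables we write $x_{ni}=O^*(c_n)$ if $|x_{ni}|\le c_nT_n\xi_{ni}$, where $T_n=O_p(1)$ does not depend on $i$ and $E\xi_{ni}^2\le1$. Set
$$\delta=pn^{-1/2},\qquad \eta=\delta^\alpha b^{1-\alpha}.$$

**(Q)** *$\sum_{s>p}|\varrho_s|=o(n^{-1/2})$.*

**(R)** *$\hat\varrho_i-\varrho_i=O^*(n^{-1/2})$, $i=1,\dots,p$.*

**(K)** *The functions $k,k',k''$ are bounded, continuous and in $L_{V_{2r+2}}$. Moreover, $k\in L_{V_{r+m+1}}$, $\int k=1$, and the moments of $k$ of orders $1,\dots,m$ vanish.*

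**(B)** *$nb^{2m+2}\to0$, $n^{1/2}\eta\to0$ and $\eta=O(b^2)$.*

As in SW, define
$$\mathbb F_n=\mathbb Mf(\cdot-Y_t)-h,\qquad \mathbb G_n=\mathbb Mg(\cdot-\varepsilon_t)-h,\qquad \nu_i=E[X_0f(\cdot-Y_i)].$$

**Theorem 1.** *Let $\alpha\ge\min(2,r+1)$, and assume (C), (I), (S), (F), (T), (Q), (R), (K) and (B). Then*
$$\Big\|\hat h-h-\mathbb F_n-\mathbb G_n+\sum_{i=1}^p(\hat\varrho_i-\varrho_i)\nu_i'\Big\|_V=o_p(n^{-1/2}),$$
*and $n^{1/2}(\hat h-h)$ is tight in $L_V$.*

We shall see that least squares estimators, computed with an intercept, satisfy (R) even if the variance is infinite. The fitted intercept is discarded. To get a Gaussian limit in that case we add a correction based on bounded residual autocovariances, in the spirit of Bustos and Yohai (1986). Let $\psi=\arctan$. From the least squares residuals form
$$\hat\psi_t=\psi(\hat\varepsilon_t)-\mathbb M\psi(\hat\varepsilon_t),\qquad \hat c=\mathbb M\psi'(\hat\varepsilon_t)\cdot\mathbb M(\hat\varepsilon_t\hat\psi_t),\qquad R_s=\frac1{n-p}\sum_{t=p+s+1}^n\hat\psi_t\hat\psi_{t-s}.$$
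The corrected estimators are
$$\hat\varrho_i^*=\hat\varrho_i+\frac1{\hat c}\Big(R_i-\sum_{s=1}^{i-1}\hat\varrho_{i-s}R_s\Big),\qquad i=1,\dots,p.\tag{1.1}$$

**Theorem 2.** *Let $p\to\infty$, and assume the conditions of Theorem 1 other than (R).*

(a) *If $\alpha=2$ and $\hat h$ is based on the least squares estimators, with or without intercept, then $n^{1/2}(\hat h-h)$ has a centered Gaussian weak limit in $L_V$.*

(b) *For every admitted $\alpha$, the least squares estimators with intercept satisfy (R). If $\hat h$ is based on the estimators (1.1), then $n^{1/2}(\hat h-h)$ has a centered Gaussian weak limit in $L_V$.*

Part (a) concerns the estimator of Theorem 2 in SW. Besides replacing the moment conditions, it relaxes finite $V_{r+1}$-variation to finite $V_r$-variation and omits the requirement $np\sum_{s>p}\varrho_s^2\to0$.

Conditions (R) and (B) are narrower than their counterparts in SW in two respects. First, SW bound only the Euclidean error of the coefficient estimators, and admit a larger $p$ when this error is small. Their two examples, least squares and smooth parametric estimators, both satisfy (R). Second, $\eta=O(b^2)$ excludes some very small bandwidths. It follows from $n^{1/2}\eta\to0$ if $nb^4$ stays away from zero. For $\alpha=2$, $m=1$ and $b=(n\log n)^{-1/4}$, all of (B) follows from $p^2n^{-1/4}\log n\to0$, the sufficient condition given in SW for least squares estimators.

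For the converse, let $\mathcal U$ be the Banach space of right-continuous functions $u$ of bounded variation with $Eu(\varepsilon_0)=E\varepsilon_0u(\varepsilon_0)=0$. Its norm is the supremum norm plus the total variation. For $u$ in the open unit ball $\mathcal U_1$, the density $f_u=(1+u)f$ inherits (F), and it satisfies (T) exactly when $f$ does. Let $P_u$ and $h_u$ be the law and the stationary density of the process with innovation density $f_u$.

**Theorem 3.** *Assume (C), (I), (S) and (F), and suppose that (T) fails. Let $\tilde h_n$ be any $L_V$-valued estimators, possibly depending on $f$ and the coefficients. Then the set of $u\in\mathcal U_1$ for which $n^{1/2}\|\tilde h_n-h_u\|_V$ is bounded in $P_u$-probability is of first category. In particular, it contains no neighborhood of zero.*

If the coefficients decay exponentially, as for invertible ARMA processes, then (S), (Q) and (B) hold for every $\alpha$ with $m=1$, $p=\lceil\log^2n\rceil$ and $b=(n\log n)^{-1/4}$. This gives the following special case.

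**Corollary 1.** *Let the coefficients decay exponentially, and assume (C), (I) and (F) with $\alpha\ge\min(2,r+1)$. An estimator that is $n^{1/2}$-consistent in $L_V$ under every $P_u$, $u\in\mathcal U_1$, exists if and only if (T) holds.*

For example, take such coefficients and a centered unimodal $f$ with tails of exact order $|x|^{-a-1}$, where $a>\max(1,r)$. By Theorems 2 and 3, the parametric rate is attainable on $\mathcal U_1$ if and only if $a>2r+1$. For symmetric stable innovations of index $a\in(1,2)$, the limit theorem thus holds in $L_1$, and more generally for $r<(a-1)/2$.

We use the decomposition of $\hat h-h$ from SW. Their weighted $L_2$-bounds are replaced by bounds in terms of the series in (T), which are developed in Sections 2 and 3. Section 4 expands residual-based averages, isolating the terms in which a single innovation enters both the weight and the residual error. Section 5 treats the coefficient estimators. Theorems 1 and 2 are proved in Section 6, and Theorem 3 in Section 7.

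## 2. A functional of measures.

The letter $C$ denotes constants that depend neither on $n$ nor on running indices. Put $\theta=(\alpha-1)/2\le1/2$. By (S) and Hölder's inequality, $\sum|\varphi_s|^\theta<\infty$. Wiener's lemma and $(1/\phi)'=-\phi'/\phi^2$ give $\sum s|\varrho_s|<\infty$.

We use the standard inequalities
$$\|a*\mu\|_V\le\|a\|_V\|\mu\|_V,\qquad \|a(\cdot-v)-a\|_V\le V(v)\min(2\|a\|_V,\,|v|\,\|da\|_V).\tag{2.1}$$
Also, $Va$ is bounded if $a$ is integrable with finite $V$-variation; see SW, Section 3. For $\varphi_s\ne0$, the density $f_{[s]}$ of $\varphi_s\varepsilon_0$ has finite $V$-norm and $V$-variation. So does $g$.

From here through Section 6 we assume (C), (I), (S), (F), (T), (Q), (B) and $\alpha\ge\min(2,r+1)$. For a finite measure $\mu$ define
$$\Lambda(\mu)=\sum_jV(j)\mu(I_j)^{1/2}.$$
Nonnegative functions are identified with the measures having them as densities. The functional $\Lambda$ is monotone and countably subadditive. Since $(\mu*\nu)(I_l)\le\sum_{|i+j-l|\le1}\mu(I_i)\nu(I_j)$, we have
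$$\Lambda(\mu*\nu)\le C\Lambda(\mu)\Lambda(\nu).\tag{2.2}$$
The Cauchy–Schwarz inequality gives, for $u\ge0$ and fixed $\xi>2r+1$,
$$\int Vu^{1/2}\le C\Lambda(u),\qquad \Lambda(\mu)^2\le C\int V_\xi\,d\mu.\tag{2.3}$$
Moreover $\int V^2d\mu\le C\Lambda(\mu)^2$. Thus (T) yields a moment of order $2r$, and hence
$$E|\varepsilon_0|^\kappa<\infty\quad\text{for }\kappa=\max(\alpha,r+1).$$

The norm $\|a\|_*=\Lambda(a^2)=\sum_jV(j)(\int_{I_j}a^2)^{1/2}$ satisfies $\|a(\cdot-v)\|_*\le CV(v)\|a\|_*$. Therefore
$$\|a*\mu\|_*\le C\|a\|_*\|\mu\|_V.\tag{2.4}$$

**Lemma 1.** *Let $\mu_s$ be the restriction of the law of $\varphi_s\varepsilon_0$ to $\{|x|>1\}$. Then $\Lambda(\mu_s)\le C|\varphi_s|^\theta$. Furthermore, $\Lambda$ is bounded on the laws of the subsums $\sum_{s\in A}\varphi_s\varepsilon_{-s}$, $A\subset\{0,1,\dots\}$.*

*Proof.* If $r<\theta$, then $\alpha>2r+1$, and (2.3) gives $\Lambda(\mu_s)^2\le C|\varphi_s|^\alpha$. Let $r\ge\theta$. The interval $\varphi_sI_j$ meets a bounded number of cells $I_l$. On its part outside $[-1,1]$ we have $V\le C|\varphi_s|^rV(j)$. Subadditivity gives $\Lambda(\mu_s)\le C|\varphi_s|^r\sum_jV(j)\pi_j^{1/2}$.

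Almost surely, the set $B=\{s\in A:|\varphi_s\varepsilon_{-s}|>1\}$ is finite. The law of the subsum is therefore the sum, over finite $B\subset A$, of the convolution of the $\mu_s$, $s\in B$, with a subprobability measure $\lambda_B$. Here $\lambda_B$ is the law of the remaining sum on the event that all its terms lie in $[-1,1]$. Hence
$$\int e^{|x|}d\lambda_B\le\prod_s(1+2|\varphi_s|E|\varepsilon_0|),$$
and $\Lambda(\lambda_B)\le C$ by (2.3). By (2.2), the required value of $\Lambda$ is at most $C\prod_s(1+C\Lambda(\mu_s))<\infty$. □

Since $f$ and $g$ are bounded, Lemma 1 shows that $\|f\|_*$ and $\|g\|_*$ are finite.

**Lemma 2.** *For $s\ge1$, the signed measure $A\mapsto E[\varepsilon_{-s}\mathbf 1[Y_0\in A]]$ has a density $\Gamma_s$, and $\|\Gamma_s\|_V\le C|\varphi_s|^{\alpha-1}$.*

*Proof.* A density exists because $Y_0$ has one. Its norm is at most $E|\varepsilon_{-s}|V(Y_0)<\infty$. This settles the first index $\tau\ge1$ with $\varphi_\tau\ne0$. For $s\ne\tau$, put $Z=Y_0-\varphi_\tau\varepsilon_{-\tau}-\varphi_s\varepsilon_{-s}$. Since the innovations are centered,
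$$\Gamma_s=E\big[\varepsilon_{-s}\{f_{[\tau]}(\cdot-Z-\varphi_s\varepsilon_{-s})-f_{[\tau]}(\cdot-Z)\}\big].$$
Now use (2.1) and $V(v)\min(1,|v|)\le C(|v|^{\alpha-1}+|v|^{\kappa-1})$. □

## 3. Averages in $L_V$.

Let $F$ be a random function determined by $\varepsilon_0,\varepsilon_{-1},\dots$, and let $F_t$ be its time shifts. With $\mathcal F_t=\sigma(\varepsilon_j:j\le t)$, put
$$\mathcal P_sF=E(F|\mathcal F_{-s})-E(F|\mathcal F_{-s-1}),\qquad N(F)=\int V(x)(EF^2(x))^{1/2}dx,\qquad [F]=\sum_{s\ge0}N(\mathcal P_sF).$$
Minkowski's inequality gives $(E\|F\|_V^2)^{1/2}\le N(F)$. The limit theorem in the next lemma is known; see Dede (2009). We include the short argument.

**Lemma 3.** *If $N(F)+[F]<\infty$, then $N(\mathbb MF_t-EF)\le(n-p)^{-1/2}[F]$, and $Z_n=n^{1/2}(\mathbb MF_t-EF)$ has a centered Gaussian weak limit in $L_V$.*

*Proof.* We have $F-EF=\sum_s\mathcal P_sF$, and the time shifts of $\mathcal P_sF(x)$ are orthogonal. This gives the inequality.

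Let $\Pi_l$ average a function with respect to $V(x)dx$ over the dyadic intervals of length $2^{-l}$ in $[-l,l]$, and set it to zero elsewhere. These operators commute with $\mathcal P_s$, are contractions for $N$, and converge strongly to the identity. By dominated convergence, $[F-\Pi_lF]\to0$. Hence $\sup_nE\|Z_n-\Pi_lZ_n\|_V\to0$.

Each linear combination of the finitely many values of $\Pi_lF$ has projections with summable $L_2$-norms. This is the condition of Hannan (1973) for the central limit theorem, so $\Pi_lZ_n$ has a centered normal limit. The laws of $Z_n$ are therefore Cauchy in the bounded Lipschitz metric. Their limit is a weak limit of centered Gaussian laws, and so is centered Gaussian. □

From now on $U_t=\sum_{s\ge0}c_s\varepsilon_{t-s}$ stands for either $\varepsilon_t$ or $Y_t$.

**Lemma 4.** *Let $i\ge1$, let $y$ be bounded and measurable, and put $\mu_y(A)=E[y^2(\varepsilon_0)\mathbf 1[c_i\varepsilon_0\in A]]$. Then $F=y(\varepsilon_{-i})a(\cdot-U_0)$ satisfies*
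$$N(F)+[F]\le C\|a\|_*\Lambda(\mu_y),$$
*with $C$ independent of $i$, $y$ and $a$. For $y=1$ the bound is $C\|a\|_*$.*

*Proof.* The function $EF^2$ is the convolution of $a^2$, $\mu_y$ and the law of a subsum. Thus (2.2), (2.3) and Lemma 1 give the bound for $N(F)$, and hence for each single $N(\mathcal P_sF)$.

Let $\tau$ be the smallest index other than $i$ with $c_\tau\ne0$. If there is none, only $\mathcal P_iF$ can be nonzero and we are done. As $i$ varies, $\tau$ takes at most two values. It remains to sum over $s>\tau$, $s\ne i$, with $c_s\ne0$.

For such $s$, integrating out $\varepsilon_{-\tau}$ does not change $\mathcal P_sF$. It replaces $a$ by $\bar a=a*f_{[\tau]}$, and (2.4) gives $\|\bar a\|_*+\|\bar a'\|_*\le C\|a\|_*$. Next subtract the same random function with $\varepsilon_{-s}$ set to zero, which $\mathcal P_s$ annihilates. It follows that $E(\mathcal P_sF)^2$ is at most the convolution of $\mu_y$, the law of a subsum, and
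$$u_s=E\big(\bar a(\cdot-c_s\varepsilon_0)-\bar a\big)^2.$$
Distinguishing whether $|c_s\varepsilon_0|\le1$ or not, we obtain
$$u_s\le C|c_s|\big((\bar a')^2*\mathbf 1_{[-1,1]}+\bar a^2\big)+2\bar a^2*\mu_s.$$
By Lemma 1, $\Lambda(u_s)\le C|\varphi_s|^\theta\|a\|_*$, and these bounds are summable. □

## 4. Residual-based averages.

In this section we also assume (R). Condition (B) gives $\delta=O(b^{1+1/\alpha})$ and $\delta^2=O(\eta)$. Consequently
$$\delta/b\to0,\qquad (nb)^{-1/2}=O(b),\qquad p=o(n^{1/4}).\tag{4.1}$$
Put $\hat\varrho_i=0$ for $i>p$, and define
$$\Delta_i=\hat\varrho_i-\varrho_i,\qquad d_s=\sum_{i=1}^s\Delta_i\varphi_{s-i},\qquad D_t=\sum_{i\ge1}\Delta_iX_{t-i}=\sum_{s\ge1}d_s\varepsilon_{t-s}.$$
Then $\hat\varepsilon_t=\varepsilon_t-D_t$ and $\hat Y_t=Y_t+D_t$. Let
$$e_s=n^{-1/2}\sum_{i\le p}|\varphi_{s-i}|+\sum_{i>p}|\varrho_i\varphi_{s-i}|.$$
By (R), (Q), Minkowski's inequality and $\sum s(|\varphi_s|+|\varrho_s|)<\infty$,
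$$|d_s|\le T_ne_s\xi_s,\qquad \max_se_s=O(n^{-1/2}),\qquad \sum_se_s(1+s/n)^{1/2}=O(\delta),\tag{4.2}$$
where $T_n=O_p(1)$ and $E\xi_s^2\le1$. In particular, $|d|_1=\sum|d_s|=O_p(\delta)$.

**Lemma 5.** *Let $Z_{ns}\ge0$ satisfy $EZ_{ns}\le C|\varphi_s|^{\alpha-1}$, and let $EZ_{ns}\to0$ for each $s$. Then $\sum_s|d_s|Z_{ns}=o_p(n^{-1/2})$.*

*Proof.* The sum is at most $Cn^{-1/2}T_n(\sum_s(\xi_sZ_{ns})^{1/2})^2$. The inner sum has expectation at most $\sum_s(EZ_{ns})^{1/2}$. This tends to zero by dominated convergence, since $\sum|\varphi_s|^\theta<\infty$. □

We bound the weight by a sum of functions of single innovations. Put $w_0=V$. For $s\ge1$ put
$$w_s(x)=\min(|\varphi_sx|,|\varphi_sx|^r)\ \text{ if }r<1,\qquad w_s(x)=|\varphi_s||x|^r\ \text{ if }r\ge1.$$
Subadditivity in the first case and Jensen's inequality in the second give
$$V\Big(\sum_{s\in A}\varphi_s\varepsilon_{t-s}\Big)\le C\sum_{s\in A\cup\{0\}}w_s(\varepsilon_{t-s}).\tag{4.3}$$
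Moreover,
$$E|\varepsilon_0|w_s(\varepsilon_0)\le C|\varphi_s|^{\alpha-1},\qquad \sum_{s\ge0}(Ew_s^2(\varepsilon_0))^{1/2}<\infty.\tag{4.4}$$
For $r\ge1$ this follows from the moment of order $2r$. For $r<1$ use $\min(x,x^r)\le x^a$ with $a=\alpha-1$ and $a=\alpha/2$, both of which lie in $[r,1]$.

**Lemma 6.** *We have*
$$\sum_{i\ge1}\ \sum_{s\ge0,\,s\ne i}|d_i|\,\frac1n\sum_{t=1}^n|\varepsilon_{t-i}|^\alpha w_s(\varepsilon_{t-s})=O_p(\delta).$$

*Proof.* The probability that $|\varepsilon_{t-i}|^\alpha>n+i$ for some $1\le t\le n$ and $i\ge1$ is at most
$$nP(|\varepsilon_0|^\alpha>n)+\sum_{l\ge1}P(|\varepsilon_0|^\alpha>n+l)\to0.$$
We may therefore replace $|\varepsilon_{t-i}|^\alpha$ by its minimum with $n+i$. This variable has bounded mean and second moment at most $C(n+i)$.

For $s\ne i$ the two factors in each summand are independent, and each summand is independent of all but two others. The average over $t$ thus has $L_2$-norm at most $C(1+i/n)^{1/2}(Ew_s^2(\varepsilon_0))^{1/2}$. Now apply (4.2), (4.4) and the Cauchy–Schwarz inequality. □

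**Lemma 7.** *Let $H(x)=|x|\min(1,|x|/b)$. Then*
$$\mathbb M\big[(V(\varepsilon_t)+|D_t|^r)H(D_t)\big]=O_p(\eta),\qquad \mathbb M\big[V(Y_t)H(D_t)\big]=o_p(n^{-1/2}).$$

*Proof.* We have $H(x+y)\le4H(x)+4H(y)$ and $H(x)\le b^{1-\alpha}|x|^\alpha$. Jensen's inequality gives, for each $s\ge0$,
$$H(D_t)\le4H(d_s\varepsilon_{t-s})+4b^{1-\alpha}|d|_1^{\alpha-1}\sum_{i\ne s}|d_i||\varepsilon_{t-i}|^\alpha.$$
Multiply by $w_s(\varepsilon_{t-s})$, sum over $s$ and average over $t$. By Lemma 6 the second terms contribute $O_p(\eta)$. Since $d_0=0$, this already gives $\mathbb M[V(\varepsilon_t)H(D_t)]=O_p(\eta)$.

By (4.1) there are numbers $\lambda_n\to0$ such that $|d|_1\le\lambda_nb$ with probability tending to one. On this event the first terms contribute at most $4\sum_s|d_s|Z_{ns}$, where
$$Z_{ns}=\mathbb M\big[w_s(\varepsilon_{t-s})|\varepsilon_{t-s}|\min(1,\lambda_n|\varepsilon_{t-s}|)\big].$$
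By (4.4) and dominated convergence, Lemma 5 applies. With (4.3) this proves the second assertion.

Finally, $|x|^rH(x)\le H(x)+|x|^\kappa$. Minkowski's inequality gives
$$(\mathbb M|D_t|^\kappa)^{1/\kappa}\le\sum_{i\le p}|\Delta_i|\Big(\frac1{n-p}\sum_{t=1}^n|X_t|^\kappa\Big)^{1/\kappa}+\sum_{i>p}|\varrho_i|(\mathbb M|X_{t-i}|^\kappa)^{1/\kappa}=O_p(\delta).$$
As $\delta^\kappa=O(\eta)$, the first assertion follows. □

**Proposition 1.** *Let $a_n$ be twice continuously differentiable with $\|a_n'\|_V+b\|a_n''\|_V+b^{1/2}\|a_n'\|_*=O(1)$. Then*
$$\big\|\mathbb M[a_n(\cdot-\hat\varepsilon_t)-a_n(\cdot-\varepsilon_t)]\big\|_V=O_p(\eta),$$
$$\Big\|\mathbb M[a_n(\cdot-\hat Y_t)-a_n(\cdot-Y_t)]+\sum_{s\ge1}d_s\,a_n'*\Gamma_s\Big\|_V=o_p(n^{-1/2}).$$

*Proof.* Taylor's formula of orders one and two gives
$$\|a_n(\cdot-u-v)-a_n(\cdot-u)+va_n'(\cdot-u)\|_V\le C(V(u)+|v|^r)H(v).$$
By Lemma 7 the remainders have the asserted orders. Up to sign, the linear term is $\sum_sd_s\mathbb M[\varepsilon_{t-s}a_n'(\cdot-U_t)]$. The $s$-th average has expectation zero for $U=\varepsilon$, and $a_n'*\Gamma_s$ for $U=Y$. It remains to bound the centered averages.

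Write $x=y_1(x)+y_2(x)+y_3(x)$, where $y_1,y_2,y_3$ equal $x$ on the respective sets
$$\{|c_sx|\le1,\ |x|\le b/\delta\},\qquad\{|c_sx|\le1,\ |x|>b/\delta\},\qquad\{|c_sx|>1\},$$
and vanish elsewhere. Let $Z_{ns}^{(l)}$ be the $V$-norm of the centered average of $y_l(\varepsilon_{t-s})a_n'(\cdot-U_t)$.

The measure $\mu_{y_1}$ is carried by $[-1,1]$ and has mass at most $C(b/\delta)^{2-\alpha}$. By Lemmas 3 and 4, the $L_2$-norm of $Z^{(1)}_{ns}$ is at most
$$C(nb)^{-1/2}(b/\delta)^{1-\alpha/2}\le Cb^{1/2}(\delta/b)^{\alpha/2}\le C(\delta/b)^{\alpha-1}.$$
Thus (4.2) gives $\sum|d_s|Z^{(1)}_{ns}=O_p(\eta)$.

Next, $|y_2(x)|\le(\delta/b)^{\alpha-1}|x|^\alpha$. Where $y_2(\varepsilon_{t-s})\ne0$, inequality (4.3) yields
$$V(U_t)\le V(1)V(U_t-c_s\varepsilon_{t-s})\le C\sum_{l\ne s}w_l(\varepsilon_{t-l}).$$
Lemma 6 controls the resulting averages, and $|d|_1=O_p(\delta)$ controls the expectations. Hence $\sum|d_s|Z^{(2)}_{ns}=O_p(\eta)$.

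For $U=\varepsilon$ we have $y_3=0$. For $U=Y$,
$$EZ^{(3)}_{ns}\le CE|y_3(\varepsilon_0)|V(\varphi_s\varepsilon_0)\le C|\varphi_s|^{\kappa-1}\le C|\varphi_s|^{\alpha-1}.$$
Truncating $y_3$ at a level $L\ge1$ and using Lemmas 3 and 4, we also get
$$EZ^{(3)}_{ns}\le CL(nb)^{-1/2}+CE\big[|\varepsilon_0|^\kappa\mathbf 1[|\varepsilon_0|>L]\big].$$
Hence $EZ^{(3)}_{ns}\to0$, and Lemma 5 completes the proof. □

## 5. Estimating the autoregression coefficients.

An $O^*$-bound is preserved under nonrandom linear combinations whose coefficients have bounded $\ell_1$-norm. A collection of $l$ entries of an $O^*(c_n)$ array has Euclidean norm $O_p(l^{1/2}c_n)$.

We need the following consequence of the inequality of Baxter (1963). If a strictly positive function on the circle has absolutely summable Fourier coefficients, then the inverses of its finite Toeplitz matrices have uniformly bounded absolute row sums. The exchangeability argument below is a classical device for sample autocorrelations; see Dufour and Roy (1985).

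**Proposition 2.** *The least squares estimators with intercept satisfy (R). If $\alpha=2$, so do those without intercept. If $\alpha=2$ and $p\to\infty$, then for both versions and each $s\ge1$,*
$$d_s=\sigma^{-2}\mathbb M(\varepsilon_t\varepsilon_{t-s})+o_p(n^{-1/2}),\qquad\sigma^2=E\varepsilon_0^2.$$

*Proof.* Let $q=\lceil n^{1/2}\rceil$ and $n_1=n+q$. Let $\bar\varepsilon$ and $S^2$ be the sample mean and variance of $\varepsilon_{1-q},\dots,\varepsilon_n$. Since $S^2\ge(2n_1)^{-1}\sum_{1\le t\le n/2}(\varepsilon_{2t}-\varepsilon_{2t-1})^2$, we have $1/S=O_p(1)$.

The variables $z_t=(\varepsilon_t-\bar\varepsilon)/S$ are exchangeable, with $\sum z_t=0$ and $\sum z_t^2=n_1$. The sum of $z_t^2z_uz_v$ over distinct indices equals $\sum z_t^2(2z_t^2-n_1)$, which has modulus at most $n_1^2$. These identities give
$$Ez_1^2=1,\quad Ez_1z_2=O(n^{-1}),\quad Ez_1^2z_2^2\le2,\quad Ez_1^2z_2z_3=O(n^{-1}),$$
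$$Ez_1z_2z_3z_4=-\frac{3Ez_1^2z_2z_3}{n_1-3}=O(n^{-2}).$$
Let $0\le i,l\le p+q$. It follows that $\mathbb Mz_{t-i}$ and, for $i\ne l$, $\mathbb M(z_{t-i}z_{t-l})$ have $L_2$-norm $O(n^{-1/2})$. The former is also bounded by a constant. The indices omitted from $\mathbb Mz_{t-i}^2$ lie in a set of size $O(q)$ that does not depend on $i$. Hence $\max_i|\mathbb Mz_{t-i}^2-1|=O_p(n^{-1/2})$. So the sample covariance of $z_{t-i}$ and $z_{t-l}$ is $\mathbf 1[i=l]+O^*(n^{-1/2})$.

The remote parts $X_t''=\sum_{s>q}\varphi_s\varepsilon_{t-s}$ satisfy
$$\sum_{t=1}^n(X_t'')^2\le\Big(\sum_{t=1}^n|X_t''|^\alpha\Big)^{2/\alpha}=O_p(n^{2/\alpha-\beta})=o_p(1),$$
because $\beta>(3-\alpha)/(\alpha-1)\ge2/\alpha$. Let $\hat\Sigma_{jl}$ be the sample covariance of $X_{t-j}$ and $X_{t-l}$, divided by $S^2$. The above and the Cauchy–Schwarz inequality give
$$\hat\Sigma_{jl}=\Sigma_{jl}+O^*(n^{-1/2}),\quad 0\le j,l\le p,\qquad\text{where }\ \Sigma_{jl}=\sum_s\varphi_{s-j}\varphi_{s-l}.\tag{5.1}$$
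If $\alpha=2$, the means $\mathbb MX_{t-j}$ are $O^*(n^{-1/2})$ and uniformly $o_p(1)$. Then (5.1) also holds for uncentered covariances.

The normal equations read
$$\sum_{l=1}^p\hat\Sigma_{jl}\Delta_l=\zeta_j:=\sum_{l=0}^p\hat\Sigma_{jl}\rho_l,\qquad j=1,\dots,p.$$
Since $\sum_{l\ge0}\Sigma_{jl}\rho_l=\varphi_{-j}=0$, relations (5.1) and (Q) give $\zeta_j=O^*(n^{-1/2})$.

The $p\times p$ matrix $\Sigma$ is Toeplitz with symbol $|\phi|^2$, so its eigenvalues stay away from zero. It differs from $\hat\Sigma$ by $O_p(\delta)$ in Frobenius norm. Hence, in Euclidean norm,
$$(\Delta_1,\dots,\Delta_p)^\top=\Sigma^{-1}\zeta+O_p(p^{3/2}/n)=\Sigma^{-1}\zeta+o_p(n^{-1/2}).$$
Baxter's inequality now gives (R).

Let $\alpha=2$ and $p\to\infty$. Then $S^2\to\sigma^2$ in probability. The last display and (Q) give, for each fixed $j\ge1$,
$$\sum_i\varphi_{i-j}d_i=\sum_{l\ge1}\Sigma_{jl}\Delta_l=\sigma^{-2}\mathbb M(\varepsilon_tX_{t-j})+o_p(n^{-1/2}).$$
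The left side and $\mathbb M(\varepsilon_tX_{t-j})$ are $O^*(n^{-1/2})$ over all $j\ge1$. We may therefore multiply by the summable coefficients $\rho_{j-s}$ and sum over $j\ge s$. This yields the expansion of $d_s$. □

Put $\psi_0=\psi-E\psi(\varepsilon_0)$ and $c=E\psi'(\varepsilon_0)\,E\varepsilon_0\psi(\varepsilon_0)>0$.

**Proposition 3.** *Let $p\to\infty$. The estimators (1.1) satisfy (R), and the corresponding coefficients $d_s^*$ satisfy, for each $s\ge1$,*
$$d_s^*=B_s/c+o_p(n^{-1/2}),\qquad B_s=\mathbb M[\psi_0(\varepsilon_t)\psi_0(\varepsilon_{t-s})].$$

*Proof.* Here $\Delta$, $d$ and $D$ refer to the least squares estimators. Since $w_0\ge1$, Lemma 6 and Jensen's inequality give
$$\sum_i|d_i|\frac1n\sum_{t=1}^n|\varepsilon_{t-i}|^\alpha=O_p(\delta),\qquad \frac1n\sum_{t=1}^n|D_t|^\alpha=O_p(\delta^\alpha).\tag{5.2}$$
The functions $\psi$, $\psi'$ and $x\psi(x)$ are Lipschitz. Hence $\hat c\to c$ in probability and $\mathbb M\psi_0(\hat\varepsilon_t)=O_p(\delta)$. As $\psi$ is bounded, we have uniformly in $s\le p$
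$$R_s=\mathbb M[\psi_0(\varepsilon_t-D_t)\psi_0(\varepsilon_{t-s}-D_{t-s})]+O_p(\delta^2).$$
The first-order Taylor expansion of this product has remainder at most $C(|D_t|^\alpha+|D_{t-s}|^\alpha)$. By (5.2), again uniformly in $s\le p$,
$$R_s=B_s-\sum_id_i\,\mathbb M\big[\varepsilon_{t-i}\psi'(\varepsilon_t)\psi_0(\varepsilon_{t-s})+\varepsilon_{t-s-i}\psi_0(\varepsilon_t)\psi'(\varepsilon_{t-s})\big]+O_p(\delta^\alpha).$$

The bracket has expectation $c\mathbf 1[i=s]$. To bound the centered averages, split the factors $\varepsilon_{t-i}$ and $\varepsilon_{t-s-i}$ at the level $1/\delta$. The large parts are at most $\delta^{\alpha-1}$ times the $\alpha$-th absolute powers, and contribute $O_p(\delta^\alpha)$ by (5.2).

For the bounded parts, each summand is independent of all but six others, so the average has variance at most $C\delta^{\alpha-2}/n$. The maximum over $s\le p$ of the centered averages thus has $L_2$-norm at most $C(p/n)^{1/2}\delta^{\alpha/2-1}\le C\delta^{\alpha-1}$. By (4.2) these parts also contribute $O_p(\delta^\alpha)$. Since $\delta^\alpha=O(\eta)$, we obtain
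$$\max_{s\le p}|R_s-B_s+cd_s|=o_p(n^{-1/2}).\tag{5.3}$$

In particular $R_s=O^*(n^{-1/2})$. By the Cauchy–Schwarz inequality, uniformly in $i\le p$,
$$\hat\varrho_i^*-\varrho_i=\Delta_i+\hat c^{-1}\sum_{s=1}^i\rho_{i-s}R_s+O_p(p/n).$$
This proves (R). For fixed $i$, relation (5.3) and $\Delta_i=\sum_{s\le i}\rho_{i-s}d_s$ reduce the right side to $c^{-1}\sum_{s\le i}\rho_{i-s}B_s+o_p(n^{-1/2})$. Convolution with the coefficients $\varphi_s$ gives the claim. □

## 6. Proofs of Theorems 1 and 2.

*Proof of Theorem 1.* Put $K_b=k_b*k_b$, $\bar f=f*k_b$ and $\bar g=g*k_b$. Following SW, write
$$\hat h-h=(K_b*h-h)+\bar g*(\hat f-\bar f)+\bar f*(\hat g-\bar g)+(\hat f-\bar f)*(\hat g-\bar g).\tag{6.1}$$
By (K) and (2.3),
$$\|k_b^{(i)}\|_V=O(b^{-i}),\qquad\|k_b^{(i)}\|_*=O(b^{-i-1/2}),\qquad i=0,1,2.$$

By (C), $h$ is a convolution of $m+1$ densities of finite $V$-variation and a law of finite $V$-norm. Its derivative of order $m+1$ is thus a measure of finite $V$-norm. Taylor's formula and (K) give $\|k_b*h-h\|_V=O(b^{m+1})$. So the first term in (6.1) has norm $o(n^{-1/2})$.

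Put $\gamma_s=\Gamma_s*df$. By Lemma 2, $\|\gamma_s\|_V\le C|\varphi_s|^{\alpha-1}$. By (2.1) and (2.4), Proposition 1 applies to $a_n=K_b*g$ and to $a_n=K_b*f$. The two middle terms in (6.1) therefore add up to
$$K_b*\mathbb Z_n+o_p(n^{-1/2}),\qquad\text{where }\ \mathbb Z_n=\mathbb F_n+\mathbb G_n-\sum_sd_s\gamma_s.$$
The sequences $n^{1/2}\mathbb F_n$ and $n^{1/2}\mathbb G_n$ are tight by Lemmas 3 and 4. The sequence $n^{1/2}\sum d_s\gamma_s$ is tight because $d_s=O^*(n^{-1/2})$ and $\sum\|\gamma_s\|_V<\infty$. Convolution with $K_b$ converges to the identity uniformly on compact subsets of $L_V$. Hence $\|K_b*\mathbb Z_n-\mathbb Z_n\|_V=o_p(n^{-1/2})$.

For the last term in (6.1), apply Proposition 1 with $a_n=bk_b$, and Lemmas 3 and 4 with $a=k_b$. In view of (B) and (4.1),
$$\|\hat f-\bar f\|_V=O_p\big((nb)^{-1/2}+\eta/b\big)=O_p(b),$$
$$b\|\hat g-\bar g\|_V\le\sum_s|d_s|\,\|bk_b'*\Gamma_s\|_V+o_p(n^{-1/2}).$$
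Since $\int k'=0$, the norm $\|bk_b'*\Gamma_s\|_V$ tends to zero for each $s$. It is at most $C|\varphi_s|^{\alpha-1}$. By Lemma 5, $b\|\hat g-\bar g\|_V=o_p(n^{-1/2})$. The last term in (6.1) is thus negligible by (2.1), and
$$\|\hat h-h-\mathbb Z_n\|_V=o_p(n^{-1/2}).\tag{6.2}$$

Finally, $\nu_i=\sum_l\varphi_l\,f*\Gamma_{i+l}$. Its derivative $\nu_i'=\sum_l\varphi_l\gamma_{i+l}$ has $V$-norm bounded in $i$, and $\sum_sd_s\gamma_s=\sum_i\Delta_i\nu_i'$. By (Q), the indices $i>p$ contribute $o(n^{-1/2})$. □

*Proof of Theorem 2.* Propositions 2 and 3 give (R). They also give $d_s=\mathbb M\chi(\varepsilon_t,\varepsilon_{t-s})+o_p(n^{-1/2})$ for each $s$. Here $\chi(x,y)=xy/\sigma^2$ in (a), and $\chi(x,y)=\psi_0(x)\psi_0(y)/c$ for the estimators (1.1). Both $d_s$ and these averages are $O^*(n^{-1/2})$, and $\sum\|\gamma_s\|_V<\infty$. Thus (6.2) becomes $\hat h-h=\mathbb MF_t+o_p(n^{-1/2})$ in $L_V$, with
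$$F=f(\cdot-Y_0)+g(\cdot-\varepsilon_0)-2h-\sum_{s\ge1}\chi(\varepsilon_0,\varepsilon_{-s})\gamma_s.$$
The series has finite $N$-norm and conditional mean zero given $\mathcal F_{-1}$. Together with Lemma 4 this shows $N(F)+[F]<\infty$. Since $EF=0$, Lemma 3 completes the proof. □

## 7. A lower bound.

In this section we assume only (C), (I), (S) and (F). We write $a(J)=\int_Ja$, and $d_{TV}$ for the total variation distance.

**Lemma 8.** *For $u,v\in\mathcal U_1$, the total variation distance between the laws of $(X_1,\dots,X_n)$ under $P_u$ and $P_v$ is at most $d_{TV}(f_u^{\otimes n},f_v^{\otimes n})+C\sup|u-v|$.*

*Proof.* The observations are in one-to-one correspondence with
$$\sum_{l<t}\rho_lX_{t-l}=\varepsilon_t+\sum_{l\ge t}\varrho_lX_{t-l},\qquad t=1,\dots,n.$$
The shifts on the right depend only on innovations up to time zero. Couple each of these innovations maximally under the two laws. Its mean absolute difference is then at most $\int|x||f_u-f_v|\le C\sup|u-v|$.

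Since $\sum l|\varrho_l|<\infty$, the two shift vectors have mean $\ell_1$-distance at most $C\sup|u-v|$. The densities $f_u$ have uniformly bounded variation. Exchanging the shifts therefore changes the law by at most $C\sup|u-v|$. Exchanging the law of $\varepsilon_1,\dots,\varepsilon_n$ accounts for the other term. □

The next lemma uses the hypercube method of Assouad (1983). The perturbations must keep the mean zero, which calls for a separate construction when the variance is infinite.

**Lemma 9.** *Suppose (T) fails. For every $L>0$ there is a finite family $u_j\in\mathcal U$, $j\in B$, with the following property. For any estimators $\tilde h_n$ and all large $n$, there are signs $\omega_j=\pm1$ such that $u=n^{-1/2}\sum_j\omega_ju_j$ satisfies*
$$P_u\big(n^{1/2}\|\tilde h_n-h_u\|_V>L\big)\ge1/8.$$

*Proof.* Let $g_s$ be the density of $X_0-\varphi_s\varepsilon_{-s}$, so that $g_0=g$. By (C) and (F), these densities have uniformly bounded $V$-norms, $V$-variations, suprema and moments of order $\alpha$. Put
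$$\Psi_z=\sum_{s\ge0}\big(g_s(\cdot-\varphi_sz)-g_s\big),\qquad \Psi[u]=E[u(\varepsilon_0)\Psi_{\varepsilon_0}].$$
From (2.1) and $\sum|\varphi_s|^{1/2}<\infty$ we get
$$\|\Psi_z\|_V\le C|z|V(z),\qquad \|\Psi_z\|_1\le C|z|^{1/2}.\tag{7.1}$$

Let $u\in\mathcal U$ and let $J$ be an interval. Replacing the innovation densities one at a time gives
$$h_{tu}(J)-h(J)=t\sum_sE\big[u(\varepsilon_0)\{g_{s,t}(J-\varphi_s\varepsilon_0)-g_{s,t}(J)\}\big].$$
Here $g_{s,t}$ is defined like $g_s$, with innovation density $f_{tu}$ at the lags below $s$. These densities are uniformly bounded, and $g_{s,t}\to g_s$ in $L_1$ as $t\to0$. The summands are bounded by $C|\varphi_s|$, so
$$h_{tu}(J)=h(J)+t\Psi[u](J)+o(t).\tag{7.2}$$

Choose $A$ with $P(|Y_0|\le A-1)\ge3/4$, and put $J_j=[j-A,j+A]$. These intervals have bounded overlap, so
$$\sum_jV(j)|a(J_j)|\le C\|a\|_V.\tag{7.3}$$
For $z\in I_j$, the term $s=0$ of $\Psi_z(J_j)$ is at least $3/4-o(1)$ as $|j|\to\infty$. For large $|j|$, each other term is at least
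$$-\min\big(g_s(J_j),C|\varphi_sz|\big)\ge-C\big(|j|^{-\alpha}|\varphi_s||j|\big)^{1/2}.$$
As $\alpha>1$, there is a $j_0$ such that
$$\Psi_z(J_j)\ge1/2,\qquad z\in I_j,\ |j|\ge j_0.\tag{7.4}$$

Let $B$ be a finite set of indices with $|j|\ge j_0$ and $\pi_j>0$. Put $x_j=E(\varepsilon_0\mid\varepsilon_0\in I_j)$. Take functions $v_0,v_1$, each affine on a bounded interval and zero elsewhere, such that
$$Ev_0(\varepsilon_0)=E\varepsilon_0v_1(\varepsilon_0)=1,\qquad E\varepsilon_0v_0(\varepsilon_0)=Ev_1(\varepsilon_0)=0.$$
Then
$$u_j=\pi_j^{-1/2}\mathbf 1_{I_j}-\pi_j^{1/2}(v_0+x_jv_1)$$
belongs to $\mathcal U$. Write $\ell_j=\Psi[u_j](J_j)$. We claim that $v_0,v_1$ can be chosen so that
$$Eu_j^2(\varepsilon_0)\le C,\qquad W:=\sum_{j\in B}V(j)|\ell_j|\ge\frac12\sum_{j\in B}V(j)\pi_j^{1/2}-C,\tag{7.5}$$
with $C$ independent of $B$.

The main term comes from (7.4). Fix $v_0$. By (7.1) and (7.3), its contribution to $W$ is at most $C\|\Psi[v_0]\|_V<\infty$. If the variance is finite, then $\pi_jx_j^2\le E\varepsilon_0^2$, and a fixed $v_1$ is handled in the same way.

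If the variance is infinite, take
$$v_1(x)=\frac{(x-\bar x)\mathbf 1[-R\le x<R]}{E[(\varepsilon_0-\bar x)^2\mathbf 1[|\varepsilon_0|\le R]]},\qquad \bar x=E(\varepsilon_0\mid|\varepsilon_0|\le R).$$
Then $Ev_1^2(\varepsilon_0)\to0$ as $R\to\infty$. By (7.1) and the Cauchy–Schwarz inequality, also $\|\Psi[v_1]\|_1\to0$. Since $B$ is finite, a large $R$ gives (7.5).

Multiply the $u_j$ by a small constant, independent of $B$, so that $Eu_j^2(\varepsilon_0)\le1/16$. Because (T) fails, $W$ can still be made arbitrarily large by the choice of $B$.

Index laws and densities by the sign vector $\omega$. Let $\omega,\omega'$ differ only at $j$. For large $n$, their innovation densities have $\chi^2$-divergence at most $8Eu_j^2(\varepsilon_0)/n\le1/(2n)$. By Lemma 8, the laws of the observations are at total variation distance at most
$$\tfrac12(e^{1/2}-1)^{1/2}+o(1)<\tfrac12 .$$
By (7.2), $n^{1/2}|h_\omega(J_j)-h_{\omega'}(J_j)|\to2|\ell_j|$. Define
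$$A_{\omega j}=\{n^{1/2}|\tilde h_n(J_j)-h_\omega(J_j)|\ge|\ell_j|/2\}.$$
For large $n$, one of $A_{\omega j}$ and $A_{\omega'j}$ must occur. Hence $P_\omega(A_{\omega j})+P_{\omega'}(A_{\omega'j})\ge1/2$.

The variable $Z_\omega=\sum_jV(j)|\ell_j|\mathbf 1_{A_{\omega j}}$ is at most $W$, and the average of $E_\omega Z_\omega$ over $\omega$ is at least $W/4$. So $P_\omega(Z_\omega\ge W/8)\ge1/8$ for some $\omega$. By (7.3), $Z_\omega\le Cn^{1/2}\|\tilde h_n-h_\omega\|_V$. Choose $B$ with $W>8CL$. □

*Proof of Theorem 3.* The set in question is contained in the union, over positive integers $L$, of the sets
$$\mathcal A_L=\{u\in\mathcal U_1:P_u(n^{1/2}\|\tilde h_n-h_u\|_V>L)\le1/9\ \text{ for all }n\ge L\}.$$
Let $u_i\to u$ in $\mathcal U_1$. By Lemma 8, for fixed $n$ the laws of the observations converge in total variation. In particular $h_{u_i}\to h_u$ in $L_1$, which gives $\|\tilde h_n-h_u\|_V\le\liminf_i\|\tilde h_n-h_{u_i}\|_V$. By Fatou's lemma, $\mathcal A_L$ is closed in $\mathcal U_1$.

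For any $u\in\mathcal U_1$, the density $f_u$ satisfies (F) and violates (T). Apply Lemma 9 with $f_u$ in place of $f$. It provides densities $(1+v_n)f_u$, with $v_n\to0$ in norm, under which the inequality defining $\mathcal A_L$ fails. These densities correspond to the points $u+(1+u)v_n$ of $\mathcal U$, which converge to $u$. So $\mathcal A_L$ has empty interior, and the union is of first category. The last assertion follows from Baire's theorem. □
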